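# 隐马尔可夫过程熵率逼近误差的一致上下界

Claude

*Autonomous unpublished manuscript*

**摘要** 设平稳隐马尔可夫过程至多有 $m$ 个隐状态，输出字符集有限，熵率逼近误差的渐近衰减因子不超过 $\delta\in(0,1)$，并记 $d=m(m-1)/2$。当 $n\ge d$ 时，第 $n$ 步误差不超过 $\delta^{(n-d+1)/4}$ 乘以一个关于 $(n-d+1)\ln(1/\delta)$ 的显式多项式，该多项式只依赖于 $m$。当 $m\ge4$ 时，指数 $1/4$ 不可改进。对给定的不可约链，无记忆信道上的最坏误差或按几何速度衰减，或恰为 $1/n$ 阶。对转移概率全为正的二态链，本文求出最坏误差的精确阶。

**关键词** 隐马尔可夫过程；熵率；一致误差界

# Uniform Upper and Lower Bounds on the Approximation Error for the Entropy Rate of Hidden Markov Processes

**Abstract** Consider a stationary hidden Markov process with at most $m$ states and a finite alphabet, whose entropy approximations converge at an asymptotic rate of at most $\delta\in(0,1)$. Put $d=m(m-1)/2$. We bound the error at every step $n\ge d$ by $\delta^{(n-d+1)/4}$ times an explicit polynomial in $(n-d+1)\ln(1/\delta)$ that depends only on $m$. The exponent $1/4$ is optimal for $m\ge4$. For a fixed irreducible chain, the worst error over all memoryless channels either decays geometrically or has exact order $1/n$. For binary chains with positive transition probabilities we find its exact order, which changes form when the larger stationary probability passes $2/3$.

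**Key words** Hidden Markov Process; Entropy Rate; Uniform Error Bound

## Introduction

The entropy rate $h$ of a hidden Markov process is usually approximated by the conditional entropies $H^{(n)}$, so one needs to know how large $n$ must be. Chen, Li and Zhou [1] treated a binary chain seen through a binary symmetric channel. Assuming that both maps of the filter recursion have derivative below some $\delta<1$, they enclosed $H^{(n)}$ and $h$ between monotone sequences at distance at most $M\delta^n$. Geometric convergence is also known for positive transition matrices [2] and, more generally, for path-mergeable models [3]. For positive chains, upper bounds on the rate that do not depend on the channel follow from projective contraction [4] or from contraction of relative entropy [5]. All these estimates depend on the entries of the model. Two known results involve only the number $m$ of states. The error is at most $(\ln m)/(n+1)$; see [6]. And if the error vanishes for some $n$, it vanishes for $n=m(m-1)/2$ [7, Theorem 5.1].

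We ask how uniform $M$ and $\delta$ can be made. For every stationary finite model, we bound the error at finite $n$ using only $m$ and the asymptotic rate (Theorem 1). The price is a fourth root of the rate, and it cannot be lowered once there are four states (Theorem 2). It follows that, for a fixed irreducible chain, the worst error over memoryless channels is either geometric or of order $1/n$ (Theorem 3). For positive binary chains, which include those of [1], we determine this worst error up to constant factors (Theorem 4).

Several tools are borrowed. Second exterior powers were used for filters in [4] and for minimal representations in [7]. The submultiplicative sum of their norms comes from work on quantum trajectories [8]. Comparing two norms in a common basis and cancelling along cycles is Bochi's idea [9], adapted to sums and to $s$-homogeneous norms by Morris [10]. Our inequality (8) is a variant of theirs, and we iterate it to recover the full rate with only a polynomial loss. We prove the versions that we need.

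## Basic Concepts

Logarithms are natural. Fix $m\ge2$ and put $d=m(m-1)/2$. A *model* is a stationary process $(X_k,Z_k)_{k\in\mathbb Z}$ with at most $m$ hidden states and a finite output alphabet, such that

$$P(X_k=j,\ Z_k=z\mid X_{k-1}=i,\ X_{-\infty}^{k-2},\ Z_{-\infty}^{k-1})=M_z(i,j).$$

States of probability zero are discarded. The transition matrix $\Pi=(\pi_{ij})=\sum_zM_z$ need not be irreducible. A *memoryless channel* $W$, always with finite output alphabet, gives the special case $M_z(i,j)=\pi_{ij}W_j(z)$. For a word $w$ of length $n$, write $M_w=M_{w_1}\cdots M_{w_n}$ and $P(w)=P(Z_1^n=w)$.

Birch's upper and lower bounds [2] are

$$H^{(n)}=H(Z_{n+1}\mid Z_1^n),\qquad \underline H^{(n)}=H(Z_{n+1}\mid Z_1^n,X_0).$$

By stationarity and the Markov property, $H^{(n)}$ decreases to $h$, while $\underline H^{(n)}$ is nondecreasing and at most $h$. The *error* and the *gap* are

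$$E_n=H^{(n)}-h=I(Z_{-\infty}^0;Z_{n+1}\mid Z_1^n),\qquad G_n=H^{(n)}-\underline H^{(n)}=I(X_0;Z_{n+1}\mid Z_1^n).$$

Both are nonincreasing. The chain rule gives $\sum_{n\ge0}G_n\le\ln m$, so

$$0\le E_n\le G_n\le\frac{\ln m}{n+1}.\tag{1}$$

The letter $D$ stands for either $E$ or $G$. Its *asymptotic rate* is $\rho(D)=\limsup_n D_n^{1/n}$.

A *gauge* on a real vector space of dimension at most $d$ is a function $N$, positive away from $0$, with $N(u+v)\le N(u)+N(v)$ and $N(cv)=|c|^{1/2}N(v)$. It is continuous, and $\{N\le1\}$ is compact. Choose a basis $(f_i)$ in this set with maximal absolute determinant. Replacing $f_i$ by $v/N(v)^2$ shows that, for $v=\sum c_if_i$,

$$\max_i|c_i|^{1/2}\le N(v)\le\sum_i|c_i|^{1/2}.\tag{2}$$

The Euclidean norm $|v|_2=(\sum c_i^2)^{1/2}$ therefore satisfies $d^{-1/4}|v|_2^{1/2}\le N(v)\le d^{3/4}|v|_2^{1/2}$. Two Euclidean norms have a common orthogonal basis. Hence, given two gauges, there is one basis $(e_i)$ in which both satisfy

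$$|v_i|^{1/2}N(e_i)\le d\,N(v)\qquad\text{for }v=\sum_iv_ie_i.\tag{3}$$

## Upper and Lower Bounds for the Entropy Rate of Finite-State Hidden Markov Processes

**Reduction to matrix products.** We study $R_n=I(S;F_n\mid Z_1^n)$ in three cases:

- (a) $S=Z_{-\infty}^0$ and $F_n=Z_{n+1}^\infty$, so that $R_n=\sum_{k\ge n}E_k$;
- (b) $S=X_0$ and $F_n=Z_{n+1}^\infty$, so that $R_n=\sum_{k\ge n}G_k$;
- (c) $S=X_0$ and $F_n=X_n$, so that $R_n\ge G_n$ by data processing.

Let $\mu_S$ be the conditional law of $F_0$ given $S$. Let $V$ be the smallest linear space of signed measures that contains $\mu_S$ almost surely. We give $V$ the total variation norm, in which probability measures have norm $1$. Since $\mu_S$ is a mixture of the laws of $F_0$ given $X_0=i$, we have $\dim V\le m$.

Define $(T_z\mu)(B)=\mu(zB)$ in cases (a) and (b), where $zB$ denotes concatenation. In case (c) define $T_z\mu=\mu M_z$. Then $T_zV\subset V$. This is immediate in (b) and (c). In (a), $T_z\mu_S=P(z\mid S)\mu_{Sz}$, and the extended past $SZ_1$ has the same law as $S$. With $T_w=T_{w_n}\cdots T_{w_1}$, in all cases

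$$\sum_z\|T_z\mu\|\le\|\mu\|,\qquad T_w\mu_S=P(w\mid S)\,\mu_{S,w},$$

where $\mu_{S,w}$ is the law of $F_n$ given $S$ and $Z_1^n=w$.

The space $\wedge^2V$ has dimension at most $d$. On it put $A_w=\wedge^2T_w$ and

$$N_0(\xi)=\inf\Big\{\sum_k(\|u_k\|\,\|v_k\|)^{1/2}:\ \xi=\sum_ku_k\wedge v_k\Big\},$$

the sums being finite. If a linear map $\partial$ satisfies $\|\partial(u\wedge v)\|\le C\|u\|\|v\|$, then $\|\partial\xi\|\le CN_0(\xi)^2$. In particular $N_0$ is positive away from $0$, so it is a gauge. Write $\mathcal TN(\xi)=\sum_zN(A_z\xi)$. The Cauchy–Schwarz inequality gives $\mathcal TN_0\le N_0$. Set

$$|A|=\max_{N_0(\xi)\le1}N_0(A\xi),\qquad a_n=\sum_{|w|=n}|A_w|,\qquad \kappa=\lim_n a_n^{1/n}=\inf_{n\ge1}a_n^{1/n}.$$

The last equality holds because $a_{n+k}\le a_na_k$.

We now compare $R_n$ with $a_n$. Condition on a word $w$ with $P(w)>0$. Let $I_w$ be the mutual information of $S$ and $F_n$. Let $f$ be the density of their joint law with respect to the product of its marginals, and put $\beta_w=\int|f-1|$, the integral being taken against that product.

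The variables $S$ and $F_n$ are independent given $X_n$ and $w$. By data processing, $\int(f-1)^2$ is at most the corresponding $\chi^2$ divergence for the pair $(X_n,X_n)$, which is at most $m-1$. Also $x\ln x-x+1\le|x-1|^{3/2}$ for $x\ge0$: on $[0,2]$ the left side is at most $(x-1)^2$, and beyond $2$ one compares derivatives. Pinsker's inequality and Cauchy–Schwarz now give

$$\tfrac12\beta_w^2\le I_w\le\sqrt{(m-1)\beta_w}.\tag{4}$$

Let $S'$ be an independent copy of $S$, and put

$$\Gamma_w=\mathbb E\big[P(w\mid S)P(w\mid S')\,\|\mu_{S,w}-\mu_{S',w}\|\big].$$

Convexity and the triangle inequality give $P(w)^2\beta_w\le\Gamma_w\le2P(w)^2\beta_w$. If $P(w)=0$, then $\Gamma_w=0$.

For the upper estimate, let $\partial(u\wedge v)=\bar vu-\bar uv$, where a bar denotes total mass. Then $\|\partial\xi\|\le2N_0(\xi)^2$ and $N_0(\mu_S\wedge\mu_{S'})\le1$, so

$$\Gamma_w=\mathbb E\|\partial A_w(\mu_S\wedge\mu_{S'})\|\le2|A_w|^2.$$

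By (4), $P(w)I_w\le\sqrt{2(m-1)}\,|A_w|$.

For the lower estimate, consider the function $A\mapsto\mathbb E\,N_0(A(\mu_S\wedge\mu_{S'}))^2$ on linear maps of $\wedge^2V$. It is continuous and, like $|A|^2$, homogeneous of degree one. By Fubini's theorem and the minimality of $V$, it vanishes only at $A=0$. By compactness it is at least $|A|^2/C$, where $C$ depends only on the law of $(S,F_0)$. For probability measures we have $N_0(\mu\wedge\mu')^2=N_0(\mu\wedge(\mu'-\mu))^2\le\|\mu-\mu'\|$. Hence $|A_w|^2\le C\Gamma_w$, and (4) gives $|A_w|\le\sqrt{2C}\,P(w)(2I_w)^{1/4}$.

Summing over $w$ and using Jensen's inequality, we obtain

$$c\,a_n^4\le R_n\le\sqrt{2(m-1)}\;a_n,\tag{5}$$

with $c>0$ depending only on the law of $(S,F_0)$.

In cases (a) and (b), $R_n$ is the tail of the convergent series $\sum D_k$. So $a_n\to0$, and therefore $\kappa<1$. Taking $n$-th roots in (5) gives

$$\rho(D)\le\kappa<1,\qquad\kappa\le\rho(D)^{1/4}.\tag{6}$$

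The model-dependent constant $c$ has disappeared. It remains to bound $a_n$ in terms of $\kappa$ and $d$ alone.

**A uniform estimate for the products.** Fix $\sigma\in(\kappa,1)$. The series $N^*=\sum_{n\ge0}\sigma^{-n}\mathcal T^nN_0$ converges, and it is a gauge with $\mathcal TN^*\le\sigma N^*$. Its ratio to $N_0$ is not controlled, so we improve $N_0$ in stages.

Let $N$ be any gauge with $\mathcal TN\le rN$, where $\sigma<r\le1$. Take a basis satisfying (3) for both $N$ and $N^*$, scaled so that $N(e_i)=1$. Put $q_i=N^*(e_i)$. Then

$$b_\ell(i,j):=\sum_{|w|=\ell}|(A_we_i)_j|^{1/2}\le d\min\{r^\ell,\ \sigma^\ell q_i/q_j\}\qquad(\ell\ge0).\tag{7}$$

Since the square root is subadditive, these matrices satisfy $b_{\ell+\ell'}\le b_\ell b_{\ell'}$ entrywise.

Split $n$ into $k=2d-1$ nonnegative integers $\ell_1,\dots,\ell_k$ that differ by at most one. Expand $b_{\ell_1}\cdots b_{\ell_k}$ as a sum over paths $i_0,\dots,i_k$, and give step $s$ the length $\ell_s$. Erase cycles from a path until none remains. At most $d-1$ steps survive, and each can be paired with a different erased step. So the erased steps have total length at least $(n-d+1)/2$.

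Use the second bound in (7) on the erased steps, where the ratios $q_i/q_j$ cancel around each cycle. Use the first bound on the other steps. Each path then contributes at most $d^kr^n(\sigma/r)^{(n-d+1)/2}$, and at most $d^k$ paths start at a given index. Moreover

$$\mathcal T^nN(v)\le\sum_{i,j}|v_i|^{1/2}b_n(i,j),\qquad\sum_i|v_i|^{1/2}\le d^2N(v).$$

Together with $\mathcal T^nN\le r^nN$, this proves

$$\mathcal T^nN\le r^n\min\{1,\ d^{4d}(\sigma/r)^{(n-d+1)/2}\}\,N\qquad(n\ge0).\tag{8}$$

Now put $y=(r/\sigma)^{1/4}$, $r'=r/y$ and $\Lambda=d^{2d}y^{d-1}$, and define

$$N'=N+(1-y^{-1})\sum_{n\ge1}(r')^{-n}\mathcal T^nN.$$

By (8), away from $0$,

$$1\le\frac{N'}{N}\le1+\sum_{n\ge1}(y^n-y^{n-1})\min\{1,\Lambda^2y^{-2n}\}\le\int_0^\infty\min\{1,\Lambda^2u^{-2}\}\,du=2\Lambda.$$

Thus $N'$ is a gauge with $N\le N'\le2d^{2d}(r/r')^{d-1}N$. It has the better rate $r'$, because

$$\mathcal TN'=y^{-1}\mathcal TN+r'(N'-N)\le r'N'.$$

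Start from $N_0$ and $r_0=1$, and repeat this step $j$ times. Since $r'/\sigma=(r/\sigma)^{3/4}$, we get a gauge $N_j$ with

$$\mathcal TN_j\le r_jN_j,\qquad r_j=\sigma^{1-(3/4)^j},\qquad N_0\le N_j\le(2d^{2d})^jr_j^{-(d-1)}N_0.$$

Hence $\mathcal T^nN_0\le(2d^{2d})^jr_j^{\,n-d+1}N_0$. The basis in (2) for $N_0$ gives $|A|\le\sum_iN_0(Af_i)$. So for $n\ge d-1$ and $t=(n-d+1)\ln(1/\sigma)$,

$$a_n\le d\,(2d^{2d})^j\exp\big(-t+(3/4)^jt\big).$$

Choose $j=\lfloor\ln(1+t)/\ln(4/3)\rfloor$. Then $(3/4)^jt\le4/3$. Since $e^{4/3}<4$ and $1/\ln(4/3)<3.5$,

$$a_n\le4d\,(1+t)^{3+7d\ln d}\,e^{-t}.\tag{9}$$

Finally, let $n\ge d$ and $\ell=\lfloor(n-d+1)/(1+t)\rfloor$. Replacing $n$ by $n-\ell\ge d-1$ lowers $t$ by at most $1$. In cases (a) and (b), monotonicity of $D$, (5) and (9) give

$$\frac{n-d+1}{1+t}\,D_n\le(\ell+1)D_n\le R_{n-\ell}\le4d\sqrt{2(m-1)}\,(1+t)^{3+7d\ln d}e^{1-t}.$$

Here $4ed\sqrt{2(m-1)}\le6m^3$. By (6) we may take $\sigma=\delta^{1/4}$ for any $\delta\in(\rho(D),1)$. The case $\delta=\rho(D)>0$ follows by continuity. We have proved the following.

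**Theorem 1.** *Consider any model with at most $m$ states, and let $D$ be $E$ or $G$. Then $\rho(D)<1$. For every $\delta\in(0,1)$ with $\delta\ge\rho(D)$ and every $n\ge d=m(m-1)/2$,*

$$D_n\le\frac{6m^3}{n-d+1}\Big(1+\frac{n-d+1}{4}\ln\frac1\delta\Big)^{4+7d\ln d}\,\delta^{(n-d+1)/4}.\tag{10}$$

As $\delta\to1$, (10) has the order $1/n$ of (1). If $\rho(E)=0$, letting $\delta\to0$ gives $E_d=0$, which recovers the bound of [7] for $m$-state models.

**The fourth root is necessary.** Fix $\delta\in(0,1)$, $\alpha\in(0,1)$ and $0<\gamma<(1-\alpha)\sqrt\delta$. A state consists of a phase, $\mathtt a$ or $\mathtt b$, and a bit. At each step the phase switches with probability $\alpha$. At a switch from $\mathtt b$ to $\mathtt a$ the bit is redrawn uniformly. At every other step it is flipped with probability $\eta\in[0,1/2)$. This chain is irreducible, with uniform stationary law.

The channel outputs either the whole state or only the phase. It outputs only the phase with probability $1-\alpha$ in the states $(\mathtt a,0)$ and $(\mathtt b,1)$, and with probability $\gamma$ in the other two states.

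First let $\eta>0$. Data processing gives $G_n\le I(X_1;X_n\mid Z_1^n)$. If $w$ contains a whole state or the factor $\mathtt{ba}$, then $X_1$ and $X_n$ are independent given $w$. Otherwise $w=\mathtt a^k\mathtt b^{n-k}$, and the conditional joint law of the bits at times $1$ and $n$ is proportional to

$$\Xi=\Delta_{w_1}(\Phi\Delta_{w_2})\cdots(\Phi\Delta_{w_n}),$$

where

$$\Phi=\begin{pmatrix}1-\eta&\eta\\ \eta&1-\eta\end{pmatrix},\qquad\Delta_{\mathtt a}=\operatorname{diag}(1-\alpha,\gamma),\qquad\Delta_{\mathtt b}=\operatorname{diag}(\gamma,1-\alpha).$$

The positive matrices $\Phi\Delta_{\mathtt a}$ and $\Phi\Delta_{\mathtt b}$ have the same eigenvalues $s_1>s_2>0$. Apart from its first factor, $\Xi$ is a power of one times a power of the other. So for $n\ge2$ its entries are comparable to $s_1^n$ and its determinant to $(s_1s_2)^n$, with constants independent of $k$ and $n$.

The mutual information of the two bits is at most the $\chi^2$ divergence of their joint law from the product of its marginals. That divergence equals $(\det\Xi)^2$ divided by the product of the two row sums and the two column sums. Thus $\rho(G)\le(s_2/s_1)^2$. As $\eta\to0$ this bound tends to $\gamma^2/(1-\alpha)^2<\delta$. Hence $\rho(E)\le\rho(G)\le\delta$ for all small $\eta>0$.

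Now let $\eta=0$ and $w=\mathtt a^k\mathtt b^k$. Both values of the bit give $w$ the same likelihood, and

$$P(w)=\tfrac12\alpha(1-\alpha)^{2k-2}\big((1-\alpha)\gamma\big)^k.$$

Given $w$, the bit is uniform and constant over the times $1,\dots,2k$. So the conditional law of $(Z_0,Z_{2k+1})$ does not depend on $k$. It is not a product law, since $Z_0=(\mathtt a,0)$ and $Z_{2k+1}=(\mathtt b,1)$ are each possible but exclude each other. Therefore

$$I(Z_0;Z_{2k+1}\mid Z_1^{2k})\ge c_0\big((1-\alpha)^3\gamma\big)^k,$$

with $c_0>0$ independent of $k$.

For fixed $k$, the left side is continuous in $\eta$ and is at most $E_{2k}\le E_{2k-1}$. The same lower bound thus holds for the suprema of $E_{2k}$ and $E_{2k-1}$ over models with $\rho(G)\le\delta$. Take roots, let $\alpha\to0$ and $\gamma\to\sqrt\delta$, and combine with Theorem 1.

**Theorem 2.** *Let $m\ge4$ and $\delta\in(0,1)$, and let $D$ be $E$ or $G$. With the supremum taken over models with at most $m$ states and $\rho(D)\le\delta$,*

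$$\lim_{n\to\infty}\big(\sup D_n\big)^{1/n}=\delta^{1/4}.$$

*This remains true if only irreducible chains with memoryless channels are allowed.*

**The worst channel for a fixed chain.** Fix an irreducible $\Pi$, and let $\bar\rho$ be the supremum of $\rho(G)$ over memoryless channels. If $\bar\rho<1$, Theorem 1 bounds $G_n$ for all channels at once.

Suppose that $\bar\rho=1$. Given $n\ge1$, choose $W$ with $\rho(G)^{8n}\ge1/2$. Let $\Theta_k=I(X_0;X_k\mid Z_1^k)$, which is $R_k$ in case (c). Since $\Theta_k\ge G_k$, the upper bound in (5) gives $\kappa\ge\rho(G)$ in this case. The lower bound then gives

$$\Theta_k\ge c\kappa^{4k}\ge c/2\qquad(1\le k\le2n).$$

Here $c$ depends only on the law of $X_0$, and not on $W$.

Define a new memoryless channel that outputs $Z'_k=(Z_k,X_k)$ with probability $\alpha=1/(4n)$, independently of everything else, and $Z'_k=Z_k$ otherwise. Whether the state was revealed is a function of $Z'_k$. Conditioning on a function of either argument cannot increase a conditional mutual information. So we may condition on the pattern of revelations at times $0,\dots,k+1$, and keep only the pattern that reveals exactly the two end states. The errors of the new channel satisfy

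$$E'_k-E'_{k+1}=I(Z'_0;Z'_{k+1}\mid Z'_1,\dots,Z'_k)\ge\alpha^2(1-\alpha)^kI(X_0;X_{k+1},Z_{k+1}\mid Z_1^k)\ge\alpha^2(1-\alpha)^k\Theta_{k+1}.$$

Summing over $n\le k<2n$, where $(1-\alpha)^k\ge1/2$, gives $E'_n\ge c/(64n)$. With (1), this proves the next result.

**Theorem 3.** *For an irreducible chain on $m$ states, with suprema taken over memoryless channels, exactly one of the following holds.*

1. *$\bar\rho<1$, and $\sup_WG_n$ obeys (10) for every $\delta\in(0,1)$ with $\delta\ge\bar\rho$.*
2. *$\bar\rho=1$, and for some $c_\Pi>0$ and all $n\ge1$,*
$$\frac{c_\Pi}{n}\le\sup_WE_n\le\sup_WG_n\le\frac{\ln m}{n+1}.$$

The second alternative occurs even for aperiodic chains. Take the walk on $\mathbb Z/4\mathbb Z$ with equally likely steps $0$ and $1$, and observe its parity; examples of this kind go back to Kaijser [11]. Then $\Theta_k=\ln2$ for all $k\ge1$, so the argument above gives a lower bound of order $1/n$.

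## Upper and Lower Bounds for the Entropy Rate of Binary Hidden Markov Processes

Let the states be $0$ and $1$, with $0<\pi_{01},\pi_{10}<1$, and let the channel $(W_0,W_1)$ be memoryless. Put $\lambda=1-\pi_{01}-\pi_{10}$. If $\lambda=0$ then $G_n=0$, so assume $\lambda\ne0$. Label the states so that $p=P(X_0=0)\ge1/2$. In this section all constants, including those in the two-sided comparison $\asymp$, depend only on $\Pi$. Define

$$J=\sum_z\big(\sqrt{W_0(z)}-\sqrt{W_1(z)}\big)^2,\qquad B(\theta)=\sum_{z:\,W_0(z)W_1(z)>0}W_0(z)^\theta W_1(z)^{1-\theta}.$$

The function $B$ is convex, with $B(0)\le1$ and $B(1/2)=1-J/2$. Hence

$$B(\theta)\le1-\theta J\qquad(0\le\theta\le1/2).\tag{11}$$

**Reduction to one sum.** For $x\in[0,1]$ let $P_x(w)=(x,1-x)M_w\mathbf 1$. Positivity of $\Pi$ gives $P_x(w)\asymp P(w)$. For $P(w)>0$, let $y_w(x)$ be the first coordinate of $(x,1-x)M_w\Pi/P_x(w)$. It lies between $\pi_{00}$ and $\pi_{10}$, and taking a determinant gives

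$$y_w(x)-y_w(x')=\frac{\lambda\,(x-x')\det M_w}{P_x(w)P_{x'}(w)}.\tag{12}$$

Let $\phi(y)$ be the entropy of $yW_0+(1-y)W_1$. For $y$ between $\pi_{00}$ and $\pi_{10}$,

$$-\phi''(y)=\sum_z\frac{(W_0(z)-W_1(z))^2}{yW_0(z)+(1-y)W_1(z)}\asymp J,$$

where letters that never occur are omitted.

Let $S$ be $X_0$ or $Z_{-\infty}^0$, and put $x=P(X_0=0\mid S)$. Then $y_w(x)=P(X_{n+1}=0\mid S,Z_1^n=w)$. So $I(S;Z_{n+1}\mid Z_1^n=w)$ is the defect in Jensen's inequality for $\phi$, and is comparable to $J\operatorname{Var}(y_w(x)\mid w)$. Write this variance as half the mean square difference of two independent copies. Conditioning on $w$ changes the law of $S$ by the density $P_x(w)/P(w)\asymp1$. Thus (12) gives

$$I(S;Z_{n+1}\mid Z_1^n)\asymp J\operatorname{Var}(x)\,Q_n,\qquad Q_n=\sum_{|w|=n,\ P(w)>0}\frac{(\det M_w)^2}{P(w)^3}.$$

For $S=X_0$ we have $\operatorname{Var}(x)=p(1-p)$. For $S=Z_{-\infty}^0$, put $y=\mathbb E[x\mid Z_{-\infty}^{-1}]$. Stationarity gives $\operatorname{Var}(y)=\lambda^2\operatorname{Var}(x)$, and Bayes' formula gives

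$$(1-\lambda^2)\operatorname{Var}(x)=\mathbb E(x-y)^2=\mathbb E\big[-y^2(1-y)^2\phi''(y)\big]\asymp J.$$

Therefore, uniformly in the channel,

$$G_n\asymp JQ_n,\qquad E_n\asymp J^2Q_n.\tag{13}$$

**The upper estimate.** The Perron root of $\Pi\operatorname{diag}(u,1)$ is

$$r(u)=\tfrac12\Big(\pi_{00}u+\pi_{11}+\sqrt{(\pi_{00}u-\pi_{11})^2+4\pi_{01}\pi_{10}u}\,\Big).$$

Put $\psi(\tau)=\ln r(e^\tau)$. This function is smooth and convex, with

$$\psi(0)=0,\qquad\psi'(0)=p,\qquad\psi''(0)=p(1-p)\frac{1+\lambda}{1-\lambda}>0,\qquad\psi'(-\infty)=0.$$

Let $\tau_*$ maximize $2\tau-3\psi(\tau)$ over $\tau\le0$, and set

$$\rho_*=\lambda^2e^{2\tau_*-3\psi(\tau_*)}=\max_{0<u\le1}\frac{\lambda^2u^2}{r(u)^3}.\tag{14}$$

If $p\le2/3$, then $\tau_*=0$ and $\rho_*=\lambda^2$. If $p>2/3$, then $\tau_*<0$, $\psi'(\tau_*)=2/3$ and $\rho_*>\lambda^2$. In both cases $\rho_*<1$. Indeed, $\lambda u$ is the product of the two eigenvalues, so $|\lambda|u<r(u)^2$, and $r(u)\le1$ for $u\le1$.

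From now on $\tau\in[\tau_*-1,0]$. Let $v$ be a right Perron vector of $\Pi\operatorname{diag}(e^\tau,1)$. Let $\tilde P$ be the law of the stationary chain with transition probabilities $\pi_{ij}e^{\tau\mathbf 1[j=0]-\psi(\tau)}v_j/v_i$. By the formula for the derivative of a simple eigenvalue, this chain gives state $0$ the probability $s=\psi'(\tau)$. If $\nu$ is the number of zeros in a path $x_1^n$, the factors $v_j/v_i$ telescope, and

$$P(X_1^n=x_1^n)\asymp\tilde P(X_1^n=x_1^n)\,e^{n\psi(\tau)-\tau\nu}.\tag{15}$$

We have $\det M_w=\lambda^n\prod_kW_0(w_k)W_1(w_k)$, and only words with nonzero determinant contribute to $Q_n$. For these words, (15) and Jensen's inequality under $\tilde P$ give

$$P(w)\ge c\,e^{n(\psi(\tau)-\tau s)}\prod_kW_0(w_k)^sW_1(w_k)^{1-s}.\tag{16}$$

The resulting bound on $Q_n$ factors over the letters:

$$Q_n\le C\big[\lambda^2e^{3(\tau s-\psi(\tau))}B(2-3s)\big]^n.$$

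We apply (11) in three cases.

- If $p<2/3$, take $\tau=0$. Then $Q_n\le C\lambda^{2n}e^{-(2-3p)nJ}$.
- If $p=2/3$, then $2-3s\asymp|\tau|$ and $\tau s-\psi(\tau)=O(\tau^2)$ for small $\tau\le0$. Take $\tau=-c_1J$ with $c_1>0$ small, recalling that $J\le2$. Then $Q_n\le C\lambda^{2n}e^{-c_2nJ^2}$ with $c_2>0$.
- If $p>2/3$, take $\tau=\tau_*$. Then $Q_n\le C\rho_*^n$.

Put $\omega=1$, $1/2$, $0$ in the three cases, respectively. Maximizing over $J\in[0,2]$ in (13) gives $G_n\le C\rho_*^nn^{-\omega}$ and $E_n\le C\rho_*^nn^{-2\omega}$.

**The lower estimate.** Take the Z-channel in which state $1$ always emits $1$, while state $0$ emits $1$ with probability $e^\tau$ and $0$ otherwise. Then $J=2(1-e^{\tau/2})\asymp|\tau|$. Only the word $1^n$ has nonzero determinant. By (15), its probability is $\mathbb Ee^{\tau\nu}\asymp e^{n\psi(\tau)}$. Hence

$$Q_n\asymp\lambda^{2n}e^{n(2\tau-3\psi(\tau))}.$$

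In the three cases choose $\tau=-1/n$, $\tau=-1/\sqrt n$ and $\tau=\tau_*$. Each choice gives $Q_n\asymp\rho_*^n$ and $J\asymp n^{-\omega}$. By (13), the upper estimates are attained.

**Theorem 4.** *Consider a binary chain with $0<\pi_{01},\pi_{10}<1$ and $\lambda\ne0$, and let $p$ be its larger stationary probability. For $n\ge1$, the suprema over memoryless channels have the following orders, with constants depending only on the chain. Z-channels attain these orders.*

| | $\sup_WG_n$ | $\sup_WE_n$ |
|---|---|---|
| $p<2/3$ | $\lambda^{2n}/n$ | $\lambda^{2n}/n^2$ |
| $p=2/3$ | $\lambda^{2n}/\sqrt n$ | $\lambda^{2n}/n$ |
| $p>2/3$ | $\rho_*^n$ | $\rho_*^n$ |

*In the last row, $\rho_*$ is given by (14) and satisfies $\lambda^2<\rho_*<1$.*

For a symmetric chain, the weaker bound $O(\lambda^{2n})$ can already be obtained by the contraction methods of [4, 5].

The same computation applies to the sequences of [1]. For the binary symmetric channel with noise $\varepsilon\in(0,1)$, they are

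$$L^{(n)}=\sum_wP(w)\min_x\phi(y_w(x)),\qquad U^{(n)}=\sum_wP(w)\max_x\phi(y_w(x)).$$

Here $|\phi'|\le C$ between $\pi_{00}$ and $\pi_{10}$. So (12), and (16) with $\tau=0$, give

$$U^{(n)}-L^{(n)}\le C\sum_w\frac{|\det M_w|}{P(w)}\le C'\Big[|\lambda|\big(\varepsilon^p(1-\varepsilon)^{1-p}+\varepsilon^{1-p}(1-\varepsilon)^p\big)\Big]^n.$$

The bracket is at most $|\lambda|<1$, and no contraction hypothesis is needed. In the example $\pi_{01}=\pi_{10}=0.1$, $\varepsilon=0.01$ of [1], the bracket is below $0.16$, whereas the hypothesis there requires $\delta>0.67$.

## Conclusion

For a stationary hidden Markov process with at most $m$ states and a finite alphabet, the asymptotic rate controls the error at every step $n\ge d=m(m-1)/2$. If Birch's bounds approach each other at a rate of at most $\delta\in(0,1)$, then

$$0\le H^{(n)}-h\le H^{(n)}-\underline H^{(n)}\le\frac{6m^3}{n-d+1}(1+t)^{4+7d\ln d}e^{-t},\qquad t=\frac{n-d+1}{4}\ln\frac1\delta.$$

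Apart from $\delta$, no feature of the transition or emission probabilities enters, and the fraction $1/4$ is optimal for $m\ge4$. For a fixed irreducible chain, the worst error over memoryless channels is geometric or of order $1/n$. For a positive binary chain, its rate is $\lambda^2$ when both stationary probabilities lie in $[1/3,2/3]$. Otherwise, if $\lambda\ne0$, it is the strictly larger number (14).

We have not optimized the degree of the polynomial factor, and we have not determined the best replacement for $1/4$ when $m=2$ or $3$. For more than two states, a numerical use of Theorem 1 requires a separate upper bound on the asymptotic rate.
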